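# Short-term and Long-term Hazard Ratios and the Choice of Reference Group: A Classification of Semiparametric Survival Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Cox model does not depend on which group is called the reference. The short-term and long-term hazard ratio model of Yang and Prentice (2005) and Diao, Zeng and Yang (2012) does, and centering a covariate can reverse its estimated long-term effect. We show that this is unavoidable. We classify all path-connected, reference-invariant families of treatment comparisons with an unspecified baseline and no fixed crossing level, without assuming smoothness or finite dimension. There are five types: location, location-scale, projective, periodic and saturated. In the first four, the short-term and long-term log hazard ratios cannot vary separately. In the fifth, the model is untestable, gives no reduction in minimax risk, and permits no inference on either ratio. Adding to the Cox model one nonproportional comparison with a finite short-term log hazard ratio already forces saturation. Shared nuisance parameters do not help: an invariant model that is regular at the hypothesis of no effect has at most three parameters per comparison. Finally, in every smooth model with separate short-term and long-term effects, the dependence on the reference becomes detectable once effects exceed order $n^{-1/4}$.

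## 1. Introduction

The proportional hazards model of Cox (1972),
$$\lambda(t|\mathbf X)=\lambda(t)e^{\boldsymbol\beta^T\mathbf X},$$
leaves the baseline hazard $\lambda$ unspecified. A change of reference group or of covariate origin is absorbed by $\lambda$ and affects no conclusion. The price is a hazard ratio that is constant in time, which is unrealistic when, for example, a treatment is harmful at first and beneficial later.

Yang and Prentice (2005) gave the early and late effects separate parameters. Diao, Zeng and Yang (2012), hereafter DZY, developed efficient inference for the regression version
$$\lambda(t|\mathbf X)=\frac{e^{(\boldsymbol\beta+\boldsymbol\gamma)^T\mathbf X}}{e^{\boldsymbol\beta^T\mathbf X}F(t)+e^{\boldsymbol\gamma^T\mathbf X}S(t)}\,\lambda(t),\tag{1}$$
where $S=1-F$ is the baseline survival function. The short-term and long-term hazard ratios are $e^{\boldsymbol\beta}$ and $e^{\boldsymbol\gamma}$. The model contains both the Cox model and the proportional odds model (Bennett, 1983).

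Our motivation is DZY's analysis of age at onset of alcoholism. Its covariates are sex and a genotype with three levels, and both are centered, as DZY recommend for numerical stability. But $S$ in (1) is the survival function at $\mathbf X=\mathbf 0$, so centering changes the model. We show in Section 5 that the origin chosen for one covariate can determine the sign of the estimated long-term effect of another. One would therefore like a model with the interpretation of (1) and the invariance of the Cox model.

Many other models for nonproportional hazards are available. They include linear transformation models (Zeng and Lin, 2007), the heteroscedastic model of Hsieh (2001), the cross-effect model of Bagdonavičius, Hafdi and Nikulin (2004), and general transformation models (Dabrowska, 2006). Two-sample models generated by one-parameter groups were studied by Dabrowska, Doksum and Miura (1989). McCullagh (2002) argued that a model should be consistent under relabeling and selection of factor levels. We know of no work that determines which survival models can meet this requirement.

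The closest results are in mathematics. Lie classified the transitive Lie groups on the line (Ghys, 2001, Section 4.1). Narens (1981) and Alper (1987) classified transitive groups on the line whose nontrivial elements have a bounded number of fixed points. Giblin and Markovic (2006) classified transitive groups on the *circle* that contain a nonconstant path. We need a classification on the line that includes infinite-dimensional groups, and we have not found one in the literature.

In this paper we prove that classification and use it to show that the desired model does not exist. We also show that the Cox model is maximal: among reference-invariant families with finite short-term log hazard ratios, nothing lies between it and the saturated ones.

Section 2 formulates reference invariance. Section 3 states the classification and its statistical consequences. Section 4 treats shared nuisance parameters and approximate invariance. Section 5 gives examples and Section 6 a discussion. All proofs are in the Appendix.

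## 2. Models and Invariance

Let $\mathcal H$ be the group of increasing homeomorphisms of $[0,\infty)$, with the topology of uniform convergence on compact sets. We write $gh$ for $g\circ h$. All cumulative hazard functions are taken from $\mathcal H$. The *comparison* of an arm $\Lambda_2$ with an arm $\Lambda_1$ is $g=\Lambda_2\Lambda_1^{-1}$. It does not depend on the time scale. When $g$ is differentiable, the hazard ratio at time $t$ is $g'(\Lambda_1(t))$.

A family $\mathcal G\subset\mathcal H$ containing the identity defines a model for $K$ arms, with arm 1 as the reference:
$$\mathcal M=\{(\Lambda,g_2\Lambda,\dots,g_K\Lambda):\ \Lambda\in\mathcal H,\ g_2,\dots,g_K\in\mathcal G\}.\tag{2}$$
The Cox model corresponds to the maps $g(u)=cu$, $c>0$. Model (1) with dummy variables corresponds to
$$g_{\beta,\gamma}(u)=e^{\gamma}\log\{1+e^{\beta-\gamma}(e^u-1)\}.\tag{3}$$
For a general comparison, define the short-term and long-term log hazard ratios by
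$$\beta(g)=\lim_{u\to0}\log\frac{g(u)}u,\qquad \gamma(g)=\lim_{u\to\infty}\log\frac{g(u)}u.$$
They equal the limits of $\log g'$ when those limits exist. When finite, they are additive under composition.

We call $\mathcal G$ *reference-invariant* if the set (2) with $K=3$ is unchanged by permuting the arms. If arm 3 becomes the reference, the comparison for arm 2 becomes $g_2g_3^{-1}$. Hence **$\mathcal G$ is reference-invariant if and only if it is a group.**

The same condition is forced by centering. Suppose that $\Lambda(\cdot|\mathbf X)=g_{B\mathbf X}\Lambda$, where $g_0$ is the identity, $B$ is a free coefficient matrix, and there are at least two covariates. Model (1) has this form. Choose $B$ with $B\mathbf e_1=v$ and $B\mathbf e_2=w$. If the model is unchanged by moving the origin to $\mathbf e_2$, then $g_vg_w^{-1}$ belongs to the family. So the family is a group.

We call $\mathcal G$ *saturated* if, for every $k$, every $0<u_1<\dots<u_k$ and every $0<v_1<\dots<v_k$, some $g\in\mathcal G$ has $g(u_i)=v_i$ for all $i$. A saturated model fits any survival curves exactly at any finite set of times.

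## 3. Classification and Statistical Properties

We use the following conditions.

**(C1)** $\mathcal G$ is reference-invariant.

**(C2)** Every $g\in\mathcal G$ is joined to the identity by a continuous path in $\mathcal G$.

**(C3)** No $u>0$ is fixed by all members of $\mathcal G$.

Condition (C2) holds for any family indexed continuously by a convex parameter set. Condition (C3) excludes models that force all survival curves to reach a prespecified level $e^{-u}$ at the same time. We do not assume that $\mathcal G$ is smooth, closed or finite-dimensional.

For a finite set $x$, let $\mathcal G_x$ be the subgroup fixing every point of $x$. The following lemma replaces the usual smoothness assumptions.

**Lemma 1.** Under (C1) and (C2), each orbit of $\mathcal G_x$ in $(0,\infty)$ is either a fixed point or a component of the complement of the set of fixed points. Each compact subset of an orbit $\mathcal G_xy$ is contained in $Ly$ for some compact $L\subset\mathcal G_x$.

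The proof is in Appendix A.1. It leads to the classification.

**Theorem 1.** Under (C1)–(C3), there is an increasing homeomorphism $\phi:(0,\infty)\to\mathbb R$ such that the maps $\phi g\phi^{-1}$, $g\in\mathcal G$, form exactly one of the following.

- (a) *Location:* all maps $z\mapsto z+b$.
- (b) *Location-scale:* all maps $z\mapsto az+b$ with $a>0$.
- (c) *Projective:* all lifts to $\mathbb R$ of the action of $\mathrm{PSL}_2(\mathbb R)$ on the projective line $\mathbb R/\mathbb Z$.
- (d) *Periodic:* a group that commutes with $z\mapsto z+1$ and, for every $k$, is transitive on $\{z_1<\dots<z_k<z_1+1\}$.
- (e) *Saturated:* a group that, for every $k$, is transitive on $\{z_1<\dots<z_k\}$.

*Remark 1.* Type (a) consists of the linear transformation models and type (b) of their heteroscedastic versions. The proof, in Appendix A.2, uses induction on the number of points that can be interpolated, a strategy taken from Giblin and Markovic (2006). Types (c) and (d) descend to the circle and correspond to cases in their theorem. Lemma 1 allows a short induction that treats all five types together.

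The next two theorems answer the question raised in Section 1.

**Theorem 2.** Assume (C1)–(C3), and suppose that $\beta(g)$ and $\gamma(g)$ are finite for all $g\in\mathcal G$. Then either all pairs $(\beta(g),\gamma(g))$ lie on one line through the origin, or $\mathcal G$ is saturated.

**Theorem 3.** Assume only (C1). Suppose that $\mathcal G$ contains all proportional hazards comparisons, and one other comparison $f$ for which $\beta(f)$ or $\gamma(f)$ is finite. Then $\mathcal G$ is saturated.

In particular, any reference-invariant family containing (3) is saturated. Both theorems are proved in Appendix A.3.

We next show that saturation removes all the benefits of a model. Fix any sample sizes, and let censoring be independent with a fixed distribution in each arm. Give $\mathcal H^K$ the Kolmogorov metric $\max_j\sup_t|S_j(t)-\tilde S_j(t)|$, where $S_j=e^{-\Lambda_j}$.

**Theorem 4.** Let $\mathcal G$ be a saturated group, and let $\mathcal M$ be given by (2).

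- (i) A test that rejects with probability at most $\alpha$ throughout $\mathcal M$ does so throughout $\mathcal H^K$.
- (ii) Let $\psi:\mathcal H^K\to\mathbb R$ be continuous, and let $\rho\ge0$ be a continuous nondecreasing loss. For every estimator $\hat\psi$ and every open $O\subset\mathcal H^K$,
$$\sup_{P\in O\cap\mathcal M}E_P\,\rho(|\hat\psi-\psi(P)|)=\sup_{P\in O}E_P\,\rho(|\hat\psi-\psi(P)|).$$
- (iii) Let $K=2$, and let $\beta$ and $\gamma$ be finite on $\mathcal G$. Suppose that a confidence set $\hat C$ for $(\beta,\gamma)$ has coverage at least $1-\alpha$ throughout $\mathcal M$. Then $P\{(\beta(g),\gamma(g))\in\hat C\}\ge1-\alpha$ for every $g\in\mathcal G$ and every $P\in\mathcal H^2$.

*Remark 2.* These statements hold in finite samples. Part (ii) covers differences in survival probability and in restricted mean survival time. Part (iii) says that a valid confidence set covers every false value of the two ratios with the probability guaranteed for the true value. So both alternatives in Theorem 2 rule out separate inference on the short-term and long-term effects. The proof, in Appendix A.4, is a mixture argument in the tradition of Bahadur and Savage (1956) and Shah and Peters (2020).

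## 4. Shared Parameters and Approximate Invariance

One could try to repair (1) by adding intercepts to its two linear predictors. The result is not of the form (2), because all comparisons then share a nuisance parameter. To cover such repairs, consider arbitrary nonempty sets $\mathcal M_K\subset\mathcal H^K$, $K\ge2$, with the following properties.

**(N1)** If $(\Lambda_1,\dots,\Lambda_K)\in\mathcal M_K$ and $h\in\mathcal H$, then $(\Lambda_1h,\dots,\Lambda_Kh)\in\mathcal M_K$.

**(N2)** If $(\Lambda_1,\dots,\Lambda_K)\in\mathcal M_K$, $J\ge2$ and $\sigma:\{1,\dots,J\}\to\{1,\dots,K\}$ is any map, then $(\Lambda_{\sigma(1)},\dots,\Lambda_{\sigma(J)})\in\mathcal M_J$.

Condition (N1) says that the time scale is unspecified. Condition (N2), of the kind advocated by McCullagh (2002), allows arms to be relabeled, dropped or split at random.

Let $\mathcal G^{(K)}$ be the set of tuples $(\Lambda_2\Lambda_1^{-1},\dots,\Lambda_K\Lambda_1^{-1})$ arising from $\mathcal M_K$. We call $\mathcal G^{(K)}$ *regular* if some relative neighborhood of the identity is the image of an open ball about $0\in\mathbb R^d$ under a homeomorphism $\theta\mapsto g_\theta$ such that:

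- $g_0$ is the identity;
- $\theta\mapsto g_\theta(u)$ is continuously differentiable for each $u$;
- the $d$ partial derivatives at $\theta=0$ are linearly independent functions of $u$.

This is the local identifiability and rank requirement that underlies standard likelihood theory at the hypothesis of no effect.

**Theorem 5.** Assume (N1) and (N2), and let $\mathcal G^{(2)}$ and $\mathcal G^{(3)}$ be regular. Suppose that each $u>0$ is moved by members of $\mathcal G^{(2)}$ arbitrarily close to the identity. Then $\mathcal G^{(2)}$ coincides near the identity with a group of type (a), (b) or (c). In particular, it has at most three parameters. If $\beta$ and $\gamma$ are finite near the identity, their values there lie on one line through the origin.

*Remark 3.* Model (1) with intercepts satisfies (N1) and (N2), so it cannot be regular. Indeed, its shared intercept is unidentified when there is no effect. Theorem 5 shows that every repair with separate short-term and long-term effects has a singularity of some kind at no effect. The proof is in Appendix A.5.

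One could instead hope for approximate invariance. Let $g_\theta$ be indexed by a ball about $0\in\mathbb R^d$, with $g_0$ the identity and $(\theta,u)\mapsto g_\theta(u)$ smooth for $u>0$. For $a\in\mathbb R^d$, put $v_a(u)=\partial_\epsilon\log g_{\epsilon a}(u)|_{\epsilon=0}$.

**Theorem 6.** Suppose that $v_a\not\equiv0$ for $a\ne0$, and that the $v_a$ have no common zero in $(0,\infty)$. Suppose also that $a\mapsto(v_a(0+),v_a(\infty))$ is finite and maps onto $\mathbb R^2$. Then there is a closed ball $\Theta_0$ about $0$ with the following property. For almost every $(a,b)$ there is $c>0$ such that, for all small $\epsilon$ and all $\Lambda\in\mathcal H$, the pair $(g_{\epsilon b}\Lambda,g_{\epsilon a}\Lambda)$ is at Kolmogorov distance at least $c\epsilon^2$ from every pair $(\tilde\Lambda,g_\theta\tilde\Lambda)$ with $\theta\in\Theta_0$ and $\tilde\Lambda\in\mathcal H$.

*Remark 4.* Suppose that two treatments have effects of size $\epsilon$ relative to a control, and the model holds. By Theorem 6, the model for comparing one treatment with the other is misspecified by at least $c\epsilon^2$. With $n$ uncensored observations per arm, the empirical survival curves detect this whenever $n^{1/4}\epsilon\to\infty$. For (3), $v_{(\beta,\gamma)}(u)=\gamma+(\beta-\gamma)(1-e^{-u})/u$, and the assumptions hold. The proof is in Appendix A.6.

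## 5. Examples

### 5.1 Centering in model (1)

When another covariate has a fixed effect, the choice of origin matters at first order. Let $X$, $Z$ and the censoring time be independent. Let $X$ and $Z$ each have support $\{-1,0,1\}$, with $EX=0$. Generate $n$ observations from (1), with coefficients $(\beta,\gamma)=(\alpha,\alpha)$ for $Z$, where $\alpha>0$, and $(b/\sqrt n,0)$ for $X$. Thus $X$ has no long-term effect. Assume DZY's regularity conditions, with the coefficients interior to the parameter set.

**Proposition 1.** Fit (1) with covariates $(X,Z-z_0)$, where $z_0\in\{-1,0,1\}$. The nonparametric maximum likelihood estimator $\hat\gamma_X$ of the long-term coefficient of $X$ satisfies
$$\sqrt n\,\hat\gamma_X\ \to\ N\{b\,\kappa(z_0),\ \sigma^2(z_0)\}$$
in distribution, where $\kappa$ and $\sigma^2$ do not depend on $b$, and $\kappa(-1)<\kappa(0)=0<\kappa(1)$.

For large $|b|$, one coding therefore finds a significant long-term harm and another a significant long-term benefit, each with probability near one. The proof is in Appendix A.7.

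### 5.2 Sharpness

Every line through the origin occurs in Theorem 2. For $\kappa>0$:

- The location model with $\phi(u)=\log u+(\kappa-1)\log(1+u)$ has $\gamma=\beta/\kappa$.
- The location-scale model with $\phi(u)=u^\kappa-1/u$ has $\gamma=-\beta/\kappa$. Its survival curves can cross at any level.
- The proportional odds model has $\gamma=0$, and the location model with $\phi(u)=\log u-1/u$ has $\beta=0$.

Thus an invariant model can describe early harm followed by late benefit, but the ratio of the two log hazard ratios must be fixed in advance.

Condition (C3) is needed. Let $g$ multiply the odds $u/(1-u)$ by $e^\beta$ on $[0,1)$, and multiply $u-1$ by $e^\gamma$ on $[1,\infty)$. These maps form a group in which $\beta$ and $\gamma$ are free, but all survival curves meet at level $e^{-1}$.

The finiteness assumption in Theorem 3 is also needed. The maps $cu^a$ form an unsaturated group containing the Cox model.

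Finally, the obstruction begins exactly at three arms or two covariates. For one covariate $x$, let $\Lambda(t|x)$ solve
$$\partial_x\Lambda=\gamma\Lambda+(\beta-\gamma)(1-e^{-\Lambda}),\qquad \Lambda(t|0)\ \text{unspecified}.$$
The equation is autonomous, so the model is unchanged by centering. Its short-term and long-term hazard ratios are $e^{\beta x}$ and $e^{\gamma x}$. It reduces to proportional hazards when $\beta=\gamma$ and to proportional odds when $\gamma=0$.

## 6. Discussion

Apart from models with a fixed crossing level, a regression model cannot have all four of the following properties:

1. an unspecified time scale;
2. consistency under relabeling, dropping and splitting arms;
3. regularity at no effect;
4. separate short-term and long-term hazard ratios.

Familiar models each give up one. Cox models with prespecified functions of time give up the first, and model (1) gives up the second. Model (1) with intercepts gives up the third, and linear transformation models give up the fourth. The unrestricted varying-coefficient Cox model is saturated for a factor.

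For users of (1), the covariate origin is therefore a modeling assumption, and it should be prespecified and varied in sensitivity analyses. The same applies to DZY's model with time-dependent covariates, which includes constant covariates as a special case.

We have not classified the irregular models that satisfy (N1) and (N2). Valid inference for them near the hypothesis of no effect requires separate study.

## APPENDIX

Except in A.4, A.5 and A.7, we use the coordinate $z=\log u$. Then $\mathcal H$ is the metrizable topological group of increasing homeomorphisms of $\mathbb R$. Proportional hazards comparisons are the translations $T_t(z)=z+t$, and $\beta(g)$ and $\gamma(g)$ are the limits of $g(z)-z$ at $-\infty$ and $+\infty$.

### A.1. Proof of Lemma 1

A *continuum* is a nonempty compact connected metric space. We use three standard facts (see Nadler, 1992, for background).

- (F1) Each component of a nonempty proper closed subset of a continuum meets the boundary of that subset.
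- (F2) If a continuous function on a rectangle is negative on the left side and positive on the right side, its zero set contains a continuum joining the bottom to the top.
- (F3) In a compact metric space, a sequence of finite chains with step lengths tending to zero has a subsequence converging to a continuum in the Hausdorff metric.

For a subgroup $H\subset\mathcal H$, let $H^c$ be the union of the continua in $H$ that contain the identity. It is a subgroup, and $(H^c)^c=H^c$. By (C2), $\mathcal G^c=\mathcal G$.

Suppose that $N=N^c$. Each orbit $Ny$ is connected. If it is not a point, it has an interior point and is therefore an open interval. Any compact subset of $Ny$ lies in $Ly$ for some continuum $L\subset N$.

*Step 1. If $N=N^c$ and $y\in\mathbb R$, then $N_y=\Sigma\,(N_y)^c$ for some compact $\Sigma\subset N_y$.*

We may assume that $N$ moves $y$. Choose $b^\pm\in N$ with $b^-y<y<b^+y$, and a continuum $B\subset N$ containing $b^-$, $b^+$ and the identity. Put $B_0=B\cap N_y$. Let $h\in N_y$, and choose a continuum $M\subset N$ containing the identity and $h$.

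Choose $a\in N$ with $ay>\max(My\cup\{b^+y\})$, and a continuum $M'\subset N$ containing the identity and $a$. By (F1), the component $M''$ of $a$ in $\{c\in M':cy\ge b^+y\}$ contains some $c_0$ with $c_0y=b^+y$. Then $L^+=M''c_0^{-1}b^+$ is a continuum containing $b^+$. All its elements send $y$ above $y$, and one of them, $a^+$, has $a^+y>\max My$.

Construct $L^-$ and $a^-$ symmetrically. The continuum $L=L^-\cup B\cup L^+$ then satisfies $L\cap N_y=B_0$.

We claim that
$$W=\{(c,b)\in L\times M:\ cy=by\}$$
contains a continuum meeting both $L\times\{\mathrm{id}\}$ and $L\times\{h\}$. Take chains $c_0',\dots,c_r'$ in $L$ from $a^-$ to $a^+$, and $b_0,\dots,b_q$ in $M$ from the identity to $h$, with steps at most $1/m$. Interpolate the array $c_i'y-b_jy$ bilinearly on $[0,r]\times[0,q]$. The interpolant is negative on the left side and positive on the right side.

By (F2), a chain of touching cells, each containing a zero, joins the bottom to the top. The corners of these cells give a chain in $L\times M$ from $L\times\{\mathrm{id}\}$ to $L\times\{h\}$, with steps of length $O(1/m)$. By uniform continuity, the maximum of $|cy-by|$ along this chain tends to zero as $m\to\infty$. The claim follows from (F3).

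Let the continuum contain $(c_1,\mathrm{id})$ and $(c_2,h)$. Then $c_1,c_2\in B_0$. Its image under $(c,b)\mapsto c_1c^{-1}b$ is a continuum in $N_y$ containing the identity and $c_1c_2^{-1}h$. Hence $h\in B_0B_0^{-1}(N_y)^c$. Since $B_0$ does not depend on $h$, we may take $\Sigma=B_0B_0^{-1}$.

*Step 2. If $H=\Sigma H^c$ with $\Sigma\subset H$ compact, then the conclusions of the lemma hold for $H$.*

If $H^c$ fixes $w$, then $Hw=\Sigma w$ is compact. Its maximum is fixed by $H$, because all maps are increasing. So $Hw=\{w\}$, and $H$ and $H^c$ have the same fixed points.

The other orbits of $H^c$ are disjoint open intervals, so they are the components of the complement of the fixed set. The group $H$ preserves each component. Thus $H$ and $H^c$ have the same orbits, and both conclusions follow.

*Step 3. For every finite $x$, the group $\mathcal G_x$ has the form in Step 2.*

This is clear for empty $x$. Suppose that $\mathcal G_x=\Sigma N$ with $N=(\mathcal G_x)^c$, and put $x'=x\cup\{y\}$. By Step 2, $\Sigma^{-1}y$ is a compact subset of $Ny$. It therefore lies in $Ly$ for some compact $L\subset N$. By Step 1, $N_y=\Sigma'(N_y)^c$ with $\Sigma'$ compact.

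Write $g\in\mathcal G_{x'}$ as $\sigma a$, with $\sigma\in\Sigma$ and $a\in N$. Then $ay=\sigma^{-1}y\in Ly$, so $a\in LN_y$. Hence $g\in\Sigma L\Sigma'(N_y)^c$. Since $(N_y)^c\subset(\mathcal G_{x'})^c$, the compact set $\Sigma L\Sigma'\cap\mathcal G_{x'}$ has the required property. ∎

### A.2. Proof of Theorem 1

By Lemma 1 and (C3), $\mathcal G$ is transitive on $\mathbb R$.

*Step 1. An exchange property.* Let $H$ be the stabilizer of a finite set, and let $w,y$ be points moved by $H$. Suppose that $H_w$ fixes $y$. Then $Y(hw)=hy$ defines a map on the interval $Hw$ that commutes with $H$. It is continuous, because its graph over $Lw$ is compact for each compact $L\subset H$, and Lemma 1 applies.

We claim that $H_y$ fixes $w$. Otherwise, by Lemma 1, $H_yw$ is an open interval on which $Y=y$. Since $Y$ commutes with $H$, it is then locally constant, and hence constant. This contradicts the assumption that $H$ moves $y$.

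*Step 2. The period.* Let $\Phi$ be the fixed set of the stabilizer $\mathcal G_0$ of $0$. If $\Phi=\mathbb R$, then $\mathcal G$ is simply transitive on $\mathbb R$, and we go to Step 4 with $k=1$. If $\Phi=\{0\}$, set $p=\infty$.

Otherwise, Step 1 gives $\mathcal G_y=\mathcal G_0$ for each $y\in\Phi$. For distinct $a,b\in\Phi$, the map $Y(ga)=gb$ is therefore a continuous bijection of $\mathbb R$ commuting with $\mathcal G$. It has no fixed point, so it is increasing. It preserves $\Phi$, so $\Phi$ is unbounded in both directions.

We can thus choose $a<b$ to be the endpoints of a component of $\mathbb R\setminus\Phi$. Change coordinates so that $Y(z)=z+1$, and set $p=1$. The stabilizer of a point $z$ now has no fixed point in $(z,z+1)$.

*Step 3. Induction.* Put
$$C_k=\{x\in\mathbb R^k:\ x_1<\dots<x_k<x_1+p\}.$$
If $p=\infty$, the *gaps* of $x\in C_k$ are the $k+1$ components of $\mathbb R\setminus x$. If $p=1$, they are the $k$ intervals $(x_1,x_2),\dots,(x_k,x_1+1)$.

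Suppose that $\mathcal G$ is transitive on $C_k$ and that $\mathcal G_x$ fixes no point in a gap of $x$. By Lemma 1, $\mathcal G_x$ is transitive on the last gap, so $\mathcal G$ is transitive on $C_{k+1}$. By Step 2, this supposition holds for $k=1$. If it holds for every $k$, we have type (d) or (e).

Otherwise there is $k\ge2$ such that $\mathcal G$ is transitive on $C_k$ and $\mathcal G_x$ fixes a point $y$ in a gap. Order $x\cup\{y\}$ as $w\in C_{k+1}$. For $w_i\ne y$, the stabilizer $H$ of $x\setminus\{w_i\}$ moves both $w_i$ and $y$, by transitivity on the open set $C_k$. Step 1 then shows that the stabilizer of $w\setminus\{w_i\}$ fixes $w_i$. So the stabilizer of any $k$ points of $w$ fixes the remaining point.

Given $z\in C_k$ and a gap of $z$, we can map $z$ onto $w\setminus\{w_i\}$, choosing $i$ so that the image of that gap contains $w_i$. It follows that
$$\text{for every } z\in C_k,\ \ \mathcal G_z\text{ fixes a point in every gap of }z.\tag{4}$$

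Suppose that some $g\in\mathcal G_x$ is not the identity, and let $I$ be a component of the complement of its fixed set. The map $g$ has at least $k\ge2$ fixed points, counted per period if $p=1$. We can therefore choose $z\in C_k$, consisting of fixed points of $g$, that includes the finite endpoints of $I$. Then $I$ is a gap of $z$ in which $g\in\mathcal G_z$ has no fixed point. This contradicts (4). Hence $\mathcal G$ is simply transitive on $C_k$.

*Step 4. The simply transitive case.* Here $C_1=\mathbb R$, and $g\mapsto gx$ is a continuous bijection from $\mathcal G$ to $C_k$. Write $x^j=(x_1,\dots,x_j)$. We show by induction on $j\le k$ that every compact $Q\subset C_j$ lies in $Lx^j$ for some compact $L\subset\mathcal G$. The case $j=1$ is part of Lemma 1.

Let $Q\subset C_{j+1}$ be compact, and cover its projection to $C_j$ by $Lx^j$. The set
$$\{l^{-1}q_{j+1}:\ l\in L,\ q\in Q,\ lx^j=q^j\}$$
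is compact and lies in the orbit of $x_{j+1}$ under $\mathcal G_{x^j}$. By Lemma 1, it lies in $L'x_{j+1}$ for some compact $L'\subset\mathcal G_{x^j}$. Then $Q\subset LL'x^{j+1}$, which completes the induction.

The inverse of $g\mapsto gx$ is therefore continuous on compact sets, so $\mathcal G$ is homeomorphic to $C_k$. A locally Euclidean topological group is a Lie group (Montgomery and Zippin, 1955). By Lie's classification, a faithful transitive action of a connected Lie group on $\mathbb R$ is topologically conjugate to (a), (b) or (c) (Ghys, 2001, Section 4.1). These three groups are invariant under conjugation by $z\mapsto-z$, so the conjugacy can be taken increasing.

The five types are mutually exclusive. Types (a)–(c) have dimensions 1, 2 and 3, and they have no open orbit on 4-tuples. Types (d) and (e) have such an orbit, and only (d) commutes with a homeomorphism that has no fixed point. ∎

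### A.3. Proofs of Theorems 2 and 3

*Theorem 2.* The map $(\beta,\gamma):\mathcal G\to\mathbb R^2$ is a homomorphism.

In types (a), (c) and (d), $\mathcal G$ commutes with a homeomorphism $Y$ that has no fixed point. Suppose that $\beta(g)>0>\gamma(g)$. Then $g$ has a fixed point $z$. The points $Y^nz$, $n\in\mathbb Z$, are also fixed and are unbounded in both directions. This forces $\beta(g)=\gamma(g)=0$, a contradiction. So the image of the homomorphism misses an open quadrant. A subgroup of $\mathbb R^2$ containing two linearly independent vectors meets every open quadrant, so the image lies on a line.

In type (b), the translations of the $\phi$ scale are commutators, so $\beta$ and $\gamma$ vanish on them. Thus $\beta$ and $\gamma$ are additive functions of $\log a$. They are Borel measurable, being pointwise limits of continuous functions. Hence they are linear in $\log a$, and the image again lies on a line. ∎

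*Theorem 3.* Suppose that $\beta(f)$ is finite; the other case is symmetric. Put $f_t=fT_tf^{-1}$. Then $f_t(z)-z\to t$ as $z\to-\infty$. The subgroup $\mathcal G'$ generated by all $T_t$ and $f_t$ satisfies (C1)–(C3). Suppose that it is not saturated.

In types (a), (c) and (d), $\mathcal G'$ commutes with a homeomorphism $Y$ that has no fixed point. Since $Y$ commutes with all translations, $Y=T_\omega$ for some $\omega\ne0$. In type (b), elements without fixed points commute with each other, so $f_t$ commutes with $T_1$.

In every case, $f_t(z)-z$ is periodic. Its limit at $-\infty$ is $t$, so $f_t=T_t$. Therefore $f(z+t)=f(z)+t$ for all $z$ and $t$, and $f$ is a proportional hazards comparison. This is a contradiction. So $\mathcal G'$ is saturated, and hence so is $\mathcal G$. ∎

### A.4. Proof of Theorem 4

Let $A\subset\mathcal H$ be any saturated set, not necessarily a group. Let $P=(\Lambda_1,\dots,\Lambda_K)\in\mathcal H^K$, let $n$ be the total sample size, and let $\epsilon>0$. We construct a random model $Q^\xi$ of the form (2), with comparisons in $A$, such that:

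1. every $Q^\xi$ is within $\epsilon$ of $P$ in the Kolmogorov metric;
2. the law of the sample, averaged over $\xi$, is within $\epsilon$ in total variation of its law under $P$.

Censoring cannot increase total variation, so we may ignore it.

Transform time by the average of the $K$ distribution functions. Arm $j$ then has a density $f_j\le K$ on $(0,1)$. Divide $(0,1)$ into $m$ equal cells, and let $f_{j,m}$ be the cell averages of $f_j$. Choose $g_j\in A$ with
$$g_j(\Lambda_1(i/m))=\Lambda_j(i/m),\qquad 0<i<m.$$
The model $Q^0=(\Lambda_1,g_2\Lambda_1,\dots,g_K\Lambda_1)$ has the same cell probabilities as $P$.

For $0<\delta<1/2$ and $s\in[0,1]$, let $r_s$ be the increasing homeomorphism of $[0,1]$ that equals $(1-\delta)s+\delta w$ for $w\in[\delta,1-\delta]$ and is linear on the two remaining intervals. Let $\xi_1,\dots,\xi_m$ be independent and uniform on $[0,1]$. Let $h_\xi$ act on cell $i$ as a rescaled copy of $r_{\xi_i}$.

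Define $Q^\xi$ by applying $h_\xi$ to failure times drawn from $Q^0$. It has the same comparisons $g_j$ and the same cell probabilities as $Q^0$. It is therefore within $K/m$ of $P$.

Condition on the sample from $Q^0$. Suppose that its points lie in distinct cells, at relative positions in $[\delta,1-\delta]$. Their images are then independent, and each is uniform on a subinterval of its cell of relative length $1-\delta$. If each were uniform on its whole cell, the observations would unconditionally be independent with densities $f_{j,m}$. The total variation distance in property 2 is thus at most
$$\frac{n^2K}{m}+n\,\omega_m(\delta)+n\delta+n\max_j\|f_{j,m}-f_j\|_1.$$
Here $\omega_m(\delta)$ is the largest probability, over arms of $Q^0$, of a relative position outside $[\delta,1-\delta]$. It tends to zero with $\delta$. Choosing $m$ large and then $\delta$ small completes the construction.

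Part (i) follows from property 2 with $A=\mathcal G$.

For (ii), fix $P\in O$ and first let $\rho$ be bounded, and hence uniformly continuous. For small $\epsilon$, every $Q^\xi$ lies in $O\cap\mathcal M$, and $\psi(Q^\xi)\to\psi(P)$ uniformly as $\epsilon\to0$. The risk at $P$ is therefore at most the average risk at $Q^\xi$ plus $o(1)$. Truncation and monotone convergence give the result for unbounded $\rho$.

For (iii), it suffices to show that
$$A=\{g'\in\mathcal G:\ \beta(g')=\beta(g),\ \gamma(g')=\gamma(g)\}$$
is saturated, and then to apply property 2 to the event $\{(\beta(g),\gamma(g))\in\hat C\}$. Let $x,y$ be increasing $k$-tuples. Choose an increasing $k$-tuple $z$ to the right of both $x$ and $g^{-1}y$. By saturation, there are $a,b\in\mathcal G$ with $ax=g^{-1}y$, $az=z$ and $bx=z$. Then $gab^{-1}a^{-1}b$ belongs to $A$ and sends $x$ to $y$. ∎

### A.5. Proof of Theorem 5

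By (N1) and (N2), $\mathcal G^{(2)}$ is closed under inversion, and $\mathcal G^{(3)}\subset\mathcal G^{(2)}\times\mathcal G^{(2)}$. The set $\mathcal G^{(3)}$ contains $(g,\mathrm{id})$ and $(\mathrm{id},g)$ for every $g\in\mathcal G^{(2)}$. Moreover, $(g,h)\in\mathcal G^{(3)}$ implies $gh^{-1}\in\mathcal G^{(2)}$.

*Step 1. Local closure under composition.* Let $g_\theta$, $\theta\in\mathbb R^d$, parametrize $\mathcal G^{(2)}$ near the identity, and let $\chi(\eta)$ parametrize $\mathcal G^{(3)}$. Choose $u_1,\dots,u_d$ such that, with $e(g)=(g(u_1),\dots,g(u_d))$, the map $\theta\mapsto e(g_\theta)$ has an invertible derivative $D$ at $0$. On a relative neighborhood $V$ of the identity in $\mathcal G^{(2)}$, the map $e$ is injective, and each $g(u)$ is a continuously differentiable function of $e(g)$.

Put $E=(e\times e)\circ\chi$. Each evaluation of $\chi$ is a differentiable function of $E$, so regularity makes $E'(0)$ injective.

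For $a\in\mathbb R^d$, write $(g_{ta},\mathrm{id})=\chi(\eta_t)$, where $\eta_t\to0$ as $t\to0$. Then
$$E(\eta_t)-E(0)=t(Da,0)+o(t).$$
Injectivity of $E'(0)$ gives $\eta_t=O(t)$, so $(Da,0)$ lies in the range of $E'(0)$. The same holds for $(0,Da)$. Hence $E'(0)$ is invertible.

By the inverse function theorem, $\mathcal G^{(3)}\supset U\times U$ for some symmetric relative neighborhood $U\subset V$ of the identity. Consequently, $gh^{-1}\in\mathcal G^{(2)}$ for all $g,h\in U$.

*Step 2. The generated group.* Let $B$ be the image of a small closed parameter ball, together with its inverse. It is a compact, symmetric, path-connected neighborhood of the identity in $\mathcal G^{(2)}$. By Step 1, we may arrange that $B^2\subset U$.

If $g,f\in B^2$ are close, then $gf^{-1}$ belongs to $\mathcal G^{(2)}$ and is near the identity, so $g\in Bf$. By compactness, $B^2\subset BR$ for some finite $R\subset B^2$. Then $B^n\subset BR^{n-1}$. The group $\mathcal G=\bigcup_nB^n$ is therefore a countable union of sets $Bf$, and it satisfies (C1)–(C3).

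For $k>d$, each orbit of $\mathcal G$ on $k$-tuples lies in a countable union of continuously differentiable images of a $d$-dimensional ball. It has measure zero, which excludes types (d) and (e). So $\mathcal G$ has type (a), (b) or (c), and is locally compact.

By Baire's theorem, some $Bf$ has interior in $\mathcal G$. Hence $B^2=BB^{-1}\subset\mathcal G^{(2)}$ is a neighborhood of the identity in $\mathcal G$. Also, $B\subset\mathcal G$ is a neighborhood of the identity in $\mathcal G^{(2)}$. The two sets therefore coincide near the identity.

If $\beta$ and $\gamma$ are finite near the identity, they are finite on $\mathcal G$, and Theorem 2 gives the last assertion. ∎

### A.6. Proof of Theorem 6

On the logarithmic scale, locally uniformly in $z$,
$$g_\theta(z)=z+v_\theta(z)+\tfrac12q(\theta,\theta)(z)+O(|\theta|^3),$$
where $q$ is symmetric and bilinear. Let $V=\{v_a:a\in\mathbb R^d\}$.

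*Step 1. $V$ is not closed under the bracket $[v,w]=vw'-v'w$.* The vector fields in $V$ are bounded, and hence complete. A finite-dimensional Lie algebra of complete smooth vector fields integrates to a smooth action of a connected Lie group of the same dimension (Palais, 1957).

If $V$ were closed under the bracket, its flows would thus generate a group satisfying (C1)–(C3), with orbits of dimension at most $d$. This group would not be saturated. But the time-one flow of $v_a$ has $(\beta,\gamma)=(v_a(-\infty),v_a(+\infty))$, and these pairs fill $\mathbb R^2$. This contradicts Theorem 2.

*Step 2. The second-order discrepancy.* Put $D(a,b)=q(a,b)-v_a'v_b$. Since $D(a,b)-D(b,a)=[v_a,v_b]$, the bilinear map $D$ is nonzero modulo $V$. Hence $D(a-b,b)\notin V$ for almost every $(a,b)$. Fix such a pair. Taylor expansion gives
$$f_\epsilon:=g_{\epsilon a}g_{\epsilon b}^{-1}=g_{\epsilon(a-b)}+\epsilon^2D(a-b,b)+O(\epsilon^3).$$

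Choose $z_1,\dots,z_d$ and $\Theta_0$, independently of $(a,b)$, so that $\theta\mapsto(g_\theta(z_j))_{j\le d}$ is bi-Lipschitz on $\Theta_0$. Add a point $z_{d+1}$ so that $D(a-b,b)$ agrees with no member of $V$ at all $d+1$ points.

Suppose that $\max_j|g_{\theta_\epsilon}(z_j)-f_\epsilon(z_j)|=o(\epsilon^2)$ along some sequence, with $\theta_\epsilon\in\Theta_0$. The bi-Lipschitz property gives $\theta_\epsilon=\epsilon(a-b)+\epsilon^2c_\epsilon$ with $c_\epsilon$ bounded. Expanding again, $v_{c_\epsilon}(z_j)\to D(a-b,b)(z_j)$ for every $j$, which is impossible. So there is $c_1>0$ such that, for small $\epsilon$,
$$\inf_{\theta\in\Theta_0}\max_j|g_\theta(z_j)-f_\epsilon(z_j)|\ge c_1\epsilon^2.\tag{5}$$

Now let the two pairs in the theorem be at a small Kolmogorov distance $\delta$. Evaluate them at the time when the first arm of the first pair has log cumulative hazard $z_j$. The first arm of the second pair then has log cumulative hazard $\tilde z_j=z_j+O(\delta)$, and $g_\theta(\tilde z_j)=f_\epsilon(z_j)+O(\delta)$.

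The maps $g_\theta$, $\theta\in\Theta_0$, are uniformly Lipschitz near each $z_j$. Hence $|g_\theta(z_j)-f_\epsilon(z_j)|=O(\delta)$, and (5) gives $\delta\ge c\epsilon^2$. ∎

### A.7. Proof of Proposition 1

Let $P_0$ be the distribution with $b=0$, let $S_0$ be its baseline survival function, and let $M$ be the counting process martingale. Put $c=e^{\alpha z_0}$. Under $P_0$, the fitted model is correctly specified, with baseline survival function $S_0^c$.

The score for the two coefficients of $X$ is
$$U=X\int\mathbf w\,dM,\qquad \mathbf w=(S_0^c,\,1-S_0^c)^T.$$
The scores for the coefficients of $Z$ and for the baseline do not involve $X$. Under $P_0$, $X$ has mean zero and is independent of all other observed variables. So $U$ is the efficient score. By Theorem 2 of DZY, the estimator of these two coefficients is asymptotically linear with the efficient influence function $(EUU^T)^{-1}U$.

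The sampling distributions are contiguous to $P_0$, with score $bX\int S_0\,dM$. By Le Cam's third lemma, the limiting distribution is normal, with covariance $(EUU^T)^{-1}$ and mean
$$b\left(\int\mathbf w\mathbf w^Td\mu\right)^{-1}\int\mathbf wS_0\,d\mu,$$
where $\mu$ is the subdistribution of observed failure times under $P_0$.

Thus $\kappa(z_0)$ is the value at $s=0$ of the least-squares line for the function $s^{1/c}$, under the nonatomic measure induced by $s=S_0^c(t)$. The residual is orthogonal to all linear functions, so it changes sign at least twice.

If $c>1$, the function is strictly concave. The line then lies above it to the left of the first crossing, so $\kappa>0$. If $c<1$, strict convexity gives $\kappa<0$. If $c=1$, the fit is exact and $\kappa=0$. ∎
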